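# Mixture-of-Experts Gating for Regime-Switching MDPs: The Optimal Regret Exponent under Geometric Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller facing hidden operating regimes can keep $M$ actor-critic experts and let a gate choose among them. Shi recently proposed such a gate for regime-switching Markov decision processes (RS-MDPs), aiming at tracking regret that is logarithmic in $M$ and independent of the number of states. We determine the best possible rate of this kind.

Assume bounded costs and critics, $A$ actions, and at most $S$ switches in $T$ steps. Assume also that every stationary policy mixes at geometric rate $\rho$ within each regime. Put $\kappa=\log A/\log(1/\rho)$. If each regime has an optimal actor with its exact critic in the library, a gate that knows $T$, $S$ and the mixing constants achieves regret

$$T^{1+o(1)}\left(\frac{(S+1)\log(MT)}{T}\right)^{1/\max\{2,\,1+\kappa\}}$$

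for fixed $A$, critic bound and mixing constants. We prove that this exponent is optimal. In particular, a square-root rate holds when $A\rho<1$ and is impossible when $A\rho>1$. If the gate receives only the actors, the exponent cannot exceed $1/(2+\kappa)$, so critics give a polynomial gain at every mixing rate. The gate learns from temporal-difference residuals on one trajectory and routes by critic value plus a load-balancing price.

## 1 Introduction

Networks and computing systems alternate between conditions that call for different control rules. One response is to store many specialized controllers and select among them online. The library may be large and the state may never repeat. A useful guarantee should therefore depend on neither $M$ polynomially nor the number of states.

Shi [1] formulates this goal for RS-MDPs under uniform geometric mixing. The proposed gate scores experts by temporal-difference (TD) residuals, and its stated regret has leading terms $\tilde O(\sqrt{T\log M}+S\log M+St_{\rm mix})$. The analysis assumes a calibration inequality that converts TD losses into control costs [1, Eq. (162)]. This leaves two questions. What regret does mixing itself allow? Do the critics actually help the gate?

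### 1.1 Why Mixing Does Not Give Full Information

Every critic can be evaluated on an observed transition, but the transition tests only experts that could have chosen the observed action. To see an expert's long-run cost to accuracy $\epsilon$, one may have to match its actions for $k$ steps, where $\rho^k=\epsilon$. There are $A^k=\epsilon^{-\kappa}$ action sequences of that length.

Changing experts also has a price, since the new expert inherits a state chosen by the old one. Frequent changes can incur a constant cost per step. Rare changes test few experts.

### 1.2 Critics as Prices for Changing Experts

A critic states how costly its actor finds a given state. Our gate uses these statements to decide where control should go, and uses TD residuals to check them.

Favoring low critic values concentrates the gate, which makes its estimates noisy. We counter this with a penalty on concentration and a price on recent use. Each action can multiply concentration by $A$, while mixing removes dependence on the past at rate $\rho$. A penalty of power $\theta$ therefore contracts when $\rho A^\theta<1$. This inequality determines the exponent.

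### 1.3 Main Contributions and Results

Write $\gamma=\max\{2,1+\kappa\}$. All results assume bounded costs and the mixing condition of [1].

- **Impossibility results (Section 4).** Even with exact critics and known regime models, regret $\Omega(T((S+1)/T)^{1/\gamma})$ is unavoidable for libraries of size $O(T)$. Without critics, the lower bound rises to $\Omega(T((S+1)/T)^{1/(2+\kappa)})$ for libraries of size $O(T^2)$. Thus mixing and zero approximation error do not imply the bound stated in [1].
- **Algorithm (Section 5).** We give a load-balanced TD gate. It uses no simulator, no resets and no Bellman completeness.
- **Performance guarantee (Section 6).** Given $T$, $S$, the mixing constants and bounded critics, the gate attains exponent $1/\gamma$ up to a factor $T^{o(1)}$. Only one critic per regime needs to be accurate, and approximation error enters with coefficient one.

We do not address stability of unbounded queues. For gates without critics, we prove only the lower bound.

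## 2 Related work

**Selecting among policies.** Azar et al. [2] obtain regret of order $\sqrt{MT}$ in a stationary MDP. Abbasi-Yadkori et al. [3] obtain logarithmic dependence on $M$ under mixing when transition kernels are revealed. Trajectory reuse [4] gives logarithmic dependence at a cost exponential in the horizon. Wei and Luo [5] convert suitable stationary algorithms into switching algorithms.

**Learning with a realizable value function.** Guarantees under coverage conditions use Bellman completeness [6], exploratory data [7], or a local simulator [8]. Learning from actors alone can remain exponentially hard with stronger access to the environment [9, 10]. To our knowledge, the optimal online regret under mixing and realizability alone was unknown, even for $S=0$.

**Off-policy evaluation under mixing.** The closest rates concern evaluation of one policy under a fixed logging policy. Hu and Wager [11] obtain the analogue of our exponent $1/(2+\kappa)$ for partially observed systems. Mehrabi and Wager [12] obtain faster rates for observed MDPs using stationary density ratios, with a transition to the square-root rate. Our gate has no density ratios and pays for its own exploration.

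**Techniques.** We use exponential weights with expert advice [13], fixed share [14], sleeping experts [15], optimistically biased estimates [16] and an optimism bonus [17]. Choosing policies by their values is related to generalized policy improvement [18]. Load-dependent routing biases are used in neural mixtures of experts [19]. Our lower bounds use independent copies of a problem, as in [20], and randomly labeled hidden states, as in [9, 21].

## 3 Problem Formulation

### 3.1 Regime-Switching MDP

The state space $\mathcal S$ is finite or countable, and there are $A\ge2$ actions. Regime $z$ has kernel $P^{(z)}$ and cost $c^{(z)}(s,a)\in[0,1]$. A fixed, unobserved sequence $z_1,\dots,z_T$ changes at most $S$ times. At step $t$ the agent sees $s_t$, chooses $a_t$, and observes $c_t=c^{(z_t)}(s_t,a_t)$ and $s_{t+1}\sim P^{(z_t)}(\cdot\mid s_t,a_t)$.

For a stationary policy $\pi$, write $P^{(z)}_\pi$ and $c^{(z)}_\pi$ for the induced kernel and cost. We assume the following condition throughout.

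**Definition 1 (Uniform geometric mixing [1, Definition 2]).** There are $C_{\rm mix}\ge1$ and $\rho\in(0,1)$ such that every $P^{(z)}_\pi$ has a stationary law $\mu^{(z)}_\pi$ with

$$\mathrm{TV}\big((P^{(z)}_\pi)^t(s,\cdot),\mu^{(z)}_\pi\big)\le C_{\rm mix}\rho^t\quad\text{for all }s,t.$$

The Doeblin condition $P^{(z)}(\cdot\mid s,a)\ge(1-\rho)\nu$, for a probability measure $\nu$, implies this with $C_{\rm mix}=1$.

### 3.2 Performance Metric

Let $J^{(z)}(\pi)$ be the average cost and $J^*(z)=\inf_\pi J^{(z)}(\pi)$. Define

$$\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}c_t-\sum_{t\le T}J^*(z_t).$$

This differs from the tracking regret of [1] by at most $(S+1)C_{\rm mix}/(1-\rho)$.

### 3.3 Expert Library

Expert $m\in[M]$ has a stationary actor $\pi_m$ and a critic $V_m:\mathcal S\to[0,B]$, where $B\ge1$. The differential value of its actor is

$$h_m^{(z)}=\sum_{t\ge0}\big((P^{(z)}_{\pi_m})^tc^{(z)}_{\pi_m}-J^{(z)}(\pi_m)\big).$$

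With $\mathrm{sp}(f)=\sup f-\inf f$, put

$$\mathrm{Approx}=\max_z\min_m\big\{J^{(z)}(\pi_m)-J^*(z)+\mathrm{sp}(V_m-h_m^{(z)})\big\}.$$

A pair $(m,J)$ is *valid* in regime $z$ if

$$c^{(z)}_{\pi_m}+P^{(z)}_{\pi_m}V_m\le J+V_m\quad\text{at every state}.\tag{1}$$

By the Poisson equation, (1) holds whenever $J\ge J^{(z)}(\pi_m)+\mathrm{sp}(V_m-h^{(z)}_m)$.

## 4 Impossibility Results: Lower Bounds with and without Critics

In this section $T=(S+1)n$, and $c_0,c_1>0$ depend only on $A$ and $\rho$. All instances are finite and satisfy the Doeblin condition.

### 4.1 Impossibility I: Mixing Limits Every Gate

**Theorem 1 (Lower bound with exact critics).** *For every integer $1\le D\le n$, there are a family of regimes and a library with $M\le(c_1n)^D$, $B=2/(1-\rho)$ and $\mathrm{Approx}=0$ with the following property. Every algorithm, even one that knows the family, has a regime sequence with at most $S$ switches on which*

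$$\mathrm{Reg}(T)\ge c_0\,T\,(D/n)^{1/\gamma}.$$

The bound is always at least $c_0\sqrt{(S+1)T}$, so switches cannot have a merely additive logarithmic cost. When $A\rho>1$, even a single regime rules out a square-root bound with polylogarithmic dependence on $M$. Appendix A has the complete proof.

*Proof sketch.* Hide a profitable leaf in a tree of depth $k$ that sends the agent back to the root with probability $1-\rho$ per step. Finding the leaf costs about $A^k$, while knowing it saves about $n\rho^k$. Balance these quantities. A star gives the square-root bound. □

### 4.2 Impossibility II: Actors Alone Are Not Enough

**Theorem 2 (Lower bound without critics).** *There is a library of $M\le c_1n^2$ actors with the following property. For every algorithm given only these actors, there is an RS-MDP with at most $S$ switches in which each regime has an optimal actor in the library and*

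$$\mathrm{Reg}(T)\ge c_0\,T\,n^{-1/(2+\kappa)}.$$

Since $2+\kappa>\gamma$, this is polynomially worse than what Theorem 3 achieves with critics. Appendix B has the complete proof.

*Proof sketch.* Matching one expert for $k$ steps after a regeneration lowers the cost, but regenerations cannot be recognized. A match therefore changes the observable mean by only about $\rho^k$. A typical expert is matched with probability about $A^{-k}$, so detection takes about $A^k\rho^{-2k}$ steps. □

## 5 Algorithm Design: A Load-Balanced TD Gate

### 5.1 Technical Difficulties and Design Ideas

**D1 (handover cost).** TD residuals telescope while one expert is in control, but leave a difference of critic values at each handover. We route toward experts with low critic values at the current state.

**D2 (concentration).** Routing to an expert of small weight produces large importance weights. We penalize the largest ratio of routing probability to weight.

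**D3 (incomparable critics).** Differential values have arbitrary offsets, and most critics may be wrong. Each expert therefore pays a price that grows with its use.

**D4 (unknown average cost).** We attach a claimed average cost to each expert and favor low claims. Short phases test the most optimistic claims, and longer phases admit more of them.

### 5.2 Main Algorithm

The parameters are $\theta\in(0,1]$, an integer $\ell\ge1$, and a power of two $H\ge2$. Set

$$\eta=\frac1{36H},\qquad F(W)=28(\eta A^\ell W)^\theta,\qquad G=\ell+B.$$

A *round* consists of $\ell$ steps. From now on, $s_r$ denotes the first state of round $r$, and $\bar c_r$ is the round's total cost divided by $G$.

A *hypothesis* is a pair $i=(m,J)\in\mathcal I=[M]\times\{0,1/H,\dots,1\}$. Put $\pi_i=\pi_m$, $v_i=V_m/G$ and $\lambda_i=\ell J/G$. Then $\bar c_r+v_i$ and $\lambda_i+v_i$ lie in $[0,1]$. We write $|g|$ for the total mass of a nonnegative vector. Products and ratios of vectors are coordinatewise.

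**C1 (routing).** Given weights $g_r$, prices $b_r$ and an eligible set $\mathcal M_j$, define

$$x_r(i,s)=v_i(s)+b_r(i),\qquad \zeta_r(s)=\min_{p\in\Delta(\mathcal M_j)}\Big\{\langle p,x_r(\cdot,s)\rangle+F\Big(\max_i\frac{p(i)}{g_r(i)}\Big)\Big\}.\tag{2}$$

Let $p_r$ be a minimizer at $s_r$, and put $w_r=p_r/g_r$ and $W_r=\max_iw_r(i)$.

For a fixed cap on $p/g_r$, the best $p$ fills hypotheses in order of score. Between breakpoints the objective is concave in the cap. Hence one can take $p_r$ to be $g_r$ conditioned on a prefix of the sorted scores.

**C2 (TD feedback).** Let $\omega_r$ be the round's state-action path, and let $\pi_i(\omega_r)$ be the product of actor $i$'s action probabilities along it. Put

$$\bar\pi_r=\sum_ip_r(i)\pi_i(\omega_r),\qquad y_r=\min\{1,\eta W_r/\bar\pi_r\},\qquad u_r(i)=\frac{w_r(i)\pi_i(\omega_r)}{\bar\pi_r}\mathbf 1\{y_r<1\}.$$

The loss is an importance-weighted TD residual:

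$$L_r(i)=u_r(i)\big(\bar c_r+v_i(s_{r+1})\big)-w_r(i)\big(\lambda_i+v_i(s_r)\big).\tag{3}$$

**Algorithm 1 (Load-balanced TD gate).** Start with $q$ uniform on $\mathcal I$. Repeat the following *frame* of $H-1$ rounds until time $T$.

1. Set $g(i)=q(i)e^{-\eta H\lambda_i}/Z$, where $Z$ makes $|g|=1$.
2. For $0\le j<\log_2H$, put $\alpha_j=2^j/H$ and $\epsilon_j=F(2A^\ell/\alpha_j)$. Let $\lambda^{(j)}$ be the least number for which $\mathcal M_j=\{i:\lambda_i\le\lambda^{(j)}\}$ has $g(\mathcal M_j)\ge\alpha_j$.
3. In increasing order of $j$, run *phase* $j$ for $2^j$ rounds. If $\epsilon_j>1$, act arbitrarily and make no updates. Otherwise the phase is *active*: reset the prices to zero, and in each round do the following.
   - Draw $I_r\sim p_r$ and follow $\pi_{I_r}$ for $\ell$ steps.
   - Set $g_{r+1}=g_re^{-\eta L_r}$, without normalizing, and $b_{r+1}=b_r+4\eta w_r$.
4. Using the final weights, set $q=(1-\frac1{2T})\frac g{|g|}+\frac1{2T|\mathcal I|}$.

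## 6 Theoretical Analysis

### 6.1 Preliminaries: Overlap from Mixing

Fix a regime and omit its index.

**Lemma 1 (Overlap).** *There is a measure $\mu$ with $|\mu|=A^\ell$ such that, for every state $s$, the remainders $R_m=(P_{\pi_m}^\ell(s,\cdot)-\mu)_+$ satisfy*

$$\max_m|R_m|\le2C_{\rm mix}\rho^\ell,\qquad \big|\max_mR_m\big|\le2C_{\rm mix}(A\rho)^\ell.$$

*Proof.* Let $U$ be the kernel of the uniformly random policy, so that $P_{\pi_m}^\ell\le A^\ell U^\ell$. Fix $s^\circ$ and put $\mu=A^\ell U^\ell(s^\circ,\cdot)$. Then

$$R_m\le\big(P_{\pi_m}^\ell(s,\cdot)-P_{\pi_m}^\ell(s^\circ,\cdot)\big)_+,\qquad R_m\le A^\ell\big(U^\ell(s,\cdot)-U^\ell(s^\circ,\cdot)\big)_+.$$

Apply Definition 1 to each right-hand side. □

### 6.2 Main Results: Load Balancing and Tracking

Write $\mathbb E_r$ for expectation given the history up to $s_r$, before $I_r$ is drawn. The first lemma shows that $y_r$ controls the effect of one update. Appendix C has its proof.

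**Lemma 2 (Stability of the gate).** *In every round of an active phase $j$, and for every state $s$:*

- *(a) $g_r(\mathcal M_j)\ge\alpha_j/2$, $\langle g_r,b_r\rangle\le\alpha_j/2$ and $0\le\zeta_r(s)\le3$. These also hold after the last update of the phase.*
- *(b) $\eta W_r\le y_r$, $\eta\max_i|L_r(i)|\le y_r$ and $g_{r+1}\le(1+2\eta w_r)g_r$.*
- *(c) $\zeta_{r+1}(s)\le\zeta_r(s)+10y_r$.*
- *(d) $\mathbb E_ry_r\le F(W_r)/28$.*

Define the *handover premium* $d_r(i,s)=\zeta_r(s)-x_r(i,s)$. It compares routing afresh at $s$ with the score of the outgoing hypothesis $i$.

**Lemma 3 (Load balancing).** *In an active phase $j$, on every sample path and for every fixed state $s$,*

$$\sum_r\sum_ip_r(i)\big(d_r(i,s)-\epsilon_j-\eta W_r\big)_+\le54\cdot2^j\epsilon_j/A^\ell.$$

The state $s$ need never be visited. We can therefore sum this inequality against the measure $\mu$, which the algorithm does not know. Appendix D has the complete proof.

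*Proof sketch.* Consider a quadratically regularized routing problem at $s$. Using a hypothesis with a large premium at $s$ raises the value of that problem proportionally. The value always lies in $[0,3]$. □

**Lemma 4 (Cost of a phase).** *Suppose*

$$4C_{\rm mix}(\rho A^\theta)^\ell\le1.\tag{4}$$

*If the regime is constant during phase $j$, then*

$$\mathbb E\sum_r\big(\bar c_r-\lambda^{(j)}\big)\le\frac1\eta\mathbb E\big(|g_{\rm start}|-|g_{\rm end}|\big)+55\cdot2^j\epsilon_j+3.$$

This inequality converts TD feedback into actual cost, the role played by the calibration assumption in [1]. Appendix E has the complete proof.

*Proof sketch.* Split the law of the next state using Lemma 1. Lemma 3 pays for the part below $\mu$. By Hölder's inequality, the remainder costs at most $F(W_r)/2$. Updates cost another $F(W_r)/2$. The penalty in (2) cancels both. □

**Theorem 3 (Tracking regret).** *In the setting of Section 3, let $T\ge3$. With parameters chosen from $T,S,M,A,\rho$ and $C_{\rm mix}$, Algorithm 1 satisfies*

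$$\mathrm{Reg}(T)\le T\cdot\mathrm{Approx}+B\,\Xi_T\,T\left(\frac{(S+1)\log(MT)}{T}\right)^{1/\gamma}.$$

*Here $\Xi_T=O(\log T)$ if $A\rho<1$, and $\Xi_T=\exp(O(\sqrt{\log T}))$ otherwise. The implied constants depend only on $A,\rho$ and $C_{\rm mix}$.*

To compare with Theorem 1, suppose $M\ge c_1T$ and $\log(MT)\le n$, and take $D=\lfloor\log M/\log(c_1n)\rfloor$, enlarging $c_1$ to at least $3$. For fixed $B\ge2/(1-\rho)$ and $\mathrm{Approx}=0$, the two bounds then agree in $T$, $S$ and $\log M$ up to $T^{o(1)}$. Appendix F has the complete proof.

*Proof sketch.* Sum Lemma 4 over a frame and compare the weights with a valid hypothesis. Routing costs about $H^{-\theta}$ per step, and each regime segment costs about $H\log(MT)$. Optimize $H$, with $\theta$ as close to $\min\{1,1/\kappa\}$ as (4) permits. □

**Remark 1 (Untrained experts).** As in [1], each expert may be a family of actors with bounded scores and critics linear in $d$ bounded features. Suppose the actor parameters lie in a bounded convex subset of $\mathbb R^{d'}$ and the critic weights are bounded. Passing to a $1/T$-net changes (1) by $O(1/T)$, and the proof uses accuracy only through (1). Theorem 3 therefore holds with $\log(MT)$ replaced by $O(\log M+(d+d')\log T)$ and with Approx minimized over all parameters. The running time is then exponential in the dimension.

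## 7 Conclusion

Under geometric mixing, with bounded costs and an exact optimal actor-critic pair for each regime, the optimal exponent for gating with logarithmic dependence on $M$ is $1/\max\{2,1+\kappa\}$. A load-balanced TD gate attains it. Knowing the regime models does not improve this exponent, while removing the critics strictly worsens it. The exact exponent without critics, adaptation to unknown $S$, and unbounded queueing costs remain open.

## A Proof of Theorem 1

### A.1 Step 1: A search problem

Consider a transition structure, common to all regimes, with a root and $D$ groups of $K$ leaves. Every leaf leads to the root. At a leaf, one designated action *claims* it. A regime $m\in[K]^D$ specifies one winning leaf per group. Claiming a winner costs $0$, claiming another leaf costs $1$, and everything else costs $1/2$.

Suppose that, starting from the root, every policy visits any given leaf at most $\Lambda$ times in expectation within $n$ steps. Suppose also that

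$$K\ge4(1+\Lambda).\tag{5}$$

Draw independent uniform regimes for the $S+1$ segments of length $n$. We show that every algorithm has expected cost at least $T/2$.

Fix a segment and a group. Condition on the past and on the other groups' winners. Consider the *null run*, in which all claims in this group fail, and let $Y$ be the number of distinct leaves of the group that it claims. The real run agrees with the null run until the winner is claimed.

Given the null run, the winner is found with probability $Y/K$. The expected number of failed claims is at least

$$Y\Big(1-\frac YK\Big)+\frac YK\cdot\frac{Y-1}2\ge\frac Y4.$$

After the first successful claim the process is at the root. So the expected number of successful claims is at most $(1+\Lambda)\mathbb EY/K\le\mathbb EY/4$. Failures thus offset successes. Summing over groups and segments proves the assertion.

If the optimal average cost is $(1-\beta)/2$ in every regime, some fixed regime sequence therefore has regret at least $\beta T/2$.

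### A.2 Step 2: Two transition structures

In both structures, a non-leaf state moves to the root with probability $1-\rho$ and otherwise descends one level. Thus the Doeblin condition holds.

*Tree.* The root descends to $(d,\varnothing)$ with $d$ uniform in $[D]$. Action $a$ at $(d,\sigma)$ descends to $(d,\sigma a)$. Leaves have $|\sigma|=k$, so $K=A^k$ and we may take $\Lambda=n\rho^k/D$. Let $k$ be least with $A^k\ge8$ and $(A/\rho)^k\ge8n/D$. Then (5) holds. A policy that heads for the winners reaches them at rate

$$\beta\ge(1-\rho)\rho^{k+1}=\Omega\big((D/n)^{1/(1+\kappa)}\big).$$

*Star.* The root descends to a uniformly random leaf. Take $K=\lceil8\sqrt{n/D}\rceil$ and $\Lambda=n/(DK)$. Then (5) holds, and winners are visited at rate $\beta=\rho/((1+\rho)K)=\Omega(\sqrt{D/n})$.

In either structure, expert $m$ heads for its winners and claims exactly those. It is optimal in regime $m$, because depth evolves independently of the actions and the expert takes every available saving. Give it its exact critic, shifted into $[0,2/(1-\rho)]$. Since $K=O(n)$, the library has size $K^D\le(c_1n)^D$. Use the tree when $\kappa\ge1$ and the star otherwise. □

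## B Proof of Theorem 2

### B.1 Step 1: The process

Put $K=A^k$, $M=K^2$ and $\beta=(1-\rho)\rho^k$. Choose the least $k$ with $K\ge36$ and $K\ge648\beta^2n$. Then $\beta=\Omega(n^{-1/(2+\kappa)})$ and $M=O(n^2)$.

The state consists of an advice vector $\xi\in[A]^M$, a cost bit $o$, and a component $e=(j,E)$ with $j\in\{0,\dots,k\}$ and $E\subseteq[M]$. The cost is $o$, and actor $m$ plays $\xi(m)$. Advice vectors are independent and uniform. Initially $j=k$ and $o$ is fair. In regime $m$, action $a$ has the following effect.

- With probability $1-\rho$ there is a *reset*: $e'=(0,[M])$ and $o'$ is fair.
- Otherwise $j'=\min\{j+1,k\}$ and $E'=\{m'\in E:\xi(m')=a\}$. The bit $o'$ has mean $1/4$ if $j=k-1$ and $m\in E'$, and is fair otherwise.

Call transition $t>k$ *ripe* if transition $t-k$ was a reset and transitions $t-k+1,\dots,t$ were not. This has probability $\beta$, and ripe transitions are more than $k$ apart.

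Let $X_t(m)$ indicate that $t>k$ and the actions at steps $t-k+1,\dots,t$ match actor $m$. The next bit is biased exactly when $t$ is ripe and $X_t(z_t)=1$. Hence actor $m$ is optimal in regime $m$, with average cost $1/2-\beta/4$.

### B.2 Step 2: An agent that cannot see $e$

Fix the regime sequence, and let $\mathcal H_t$ consist of the advice, bits and actions through step $t$. Condition on all reset indicators before transition $t-k$. The remaining indicators affect the likelihood of $\mathcal H_t$ only through its last $k$ bits. At most one of these is biased, so that likelihood varies by a factor of at most $3$. Thus $\Pr(t\text{ ripe}\mid\mathcal H_t)\le3\beta$, and

$$0\le\tfrac12-\mathbb E[o_{t+1}\mid\mathcal H_t]\le\tfrac34\beta X_t(z_t).\tag{6}$$

Draw the segments' regimes independently and uniformly. Fix a segment and the earlier regimes, and let $N_m=\sum_tX_t(m)$ over the segment. Let $\mathbb P_m$ be the law of the observations through the segment when its regime is $m$. Let $\mathbb P_0$ be the law when all bits produced in the segment are fair.

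For $x\le1/4$, we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\frac12-x))\le4x^2$. The chain rule and (6) give

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_m)\le3\beta^2\,\mathbb E_0N_m.$$

Whatever the actions, $\sum_mX_t(m)$ is at most the largest number $X$ of experts sharing one advice string on the last $k$ steps. Since $\mathbb Ee^X\le Ke^{(e-1)M/K}$, we have $\mathbb EX\le3M/K$. Pinsker's and Jensen's inequalities yield

$$\frac1M\sum_m\mathbb E_mN_m\le\frac{3n}K+n\sqrt{\frac{9\beta^2n}{2K}}\le\frac n6.$$

By (6), the expected total cost is at least $T/2-\beta T/8$. The expected regret is therefore at least $\beta T/8$.

### B.3 Step 3: A fully observed MDP

At each step draw a fresh uniform index $\iota\in[N]$. Replace $e$ in the state by the label $\Pi(e,\iota)$, where $\Pi$ is a fixed bijection onto a set of labels. For every $\Pi$, this is a finite, fully observed RS-MDP satisfying the Doeblin condition. Its optimal actors and average costs are unchanged.

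Now draw $\Pi$ uniformly. Unless an index repeats, the labels seen are a uniform sample without replacement, independent of the underlying process. Repetition has probability at most $T^2/N$. So the agent can be coupled, outside an event of that probability, with a randomized agent of Step 2. For large $N$ its expected regret is at least $\beta T/16$. Some fixed $\Pi$ and regime sequence attain this value. □

## C Proof of Lemma 2

Since $L_r\le u_r$ and $\langle g_r,u_r\rangle\le1$, one round removes at most $\eta$ weight from any set. Fewer than $2\alpha_jH$ rounds of the frame have elapsed by the end of phase $j$. Hence $g_r(\mathcal M_j)\ge\alpha_j-\alpha_j/18\ge\alpha_j/2$.

We prove the rest of (a) and (b) by induction within the phase. Suppose $\langle g_r,b_r\rangle\le\alpha_j/2$. Substituting $g_r$ conditioned on $\mathcal M_j$ into (2) gives

$$\zeta_r(s)\le1+1+F(2/\alpha_j)\le3.$$

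All terms in (2) are nonnegative. Thus $\langle p_r,b_r\rangle\le3$ and $F(W_r)\le3$. The latter implies $\eta W_r\le1$, and hence $\eta W_r\le y_r$. We also have $-w_r\le L_r\le u_r$ and $\eta u_r\le y_r$. Since $e^x\le1+2x$ on $[0,1]$, part (b) follows. Consequently,

$$\langle g_{r+1},b_{r+1}\rangle\le\langle(1+2\eta w_r)g_r,\ b_r+4\eta w_r\rangle\le\langle g_r,b_r\rangle+6\eta+4\eta+8\eta.$$

Prices start at zero and $18\eta2^j=\alpha_j/2$, which closes the induction.

For (c), substitute a minimizer for $\zeta_r(s)$ into $\zeta_{r+1}(s)$. Scores rise by at most $4y_r$. The largest weight ratio grows by a factor of at most $e^{y_r}\le1+2y_r$. The penalty was at most $3$, so it rises by at most $6y_r$.

For (d), the probability of a path is $\bar\pi_r$ times a product of transition probabilities. These products sum to $A^\ell$ over all paths, so $\mathbb E_r[1/\bar\pi_r]\le A^\ell$. Therefore

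$$\mathbb E_ry_r\le\min\{1,\eta A^\ell W_r\}\le(\eta A^\ell W_r)^\theta=F(W_r)/28.\qquad\square$$

## D Proof of Lemma 3

Fix $s$ and omit it. All vectors are restricted to $\mathcal M_j$. Put $W_0=2A^\ell/\alpha_j$ and $\tau=\epsilon_j/W_0\le\alpha_j/2$. Since $F(W_0)=\epsilon_j$ and $\theta\le1$,

$$F(W)\le\epsilon_j+\tau W\quad\text{for all }W>0.\tag{7}$$

Define

$$\Psi(g,x)=\min_{p\in\Delta(\mathcal M_j)}\Big\{\langle p,x\rangle+\frac\tau2\sum_i\frac{p(i)^2}{g(i)}\Big\}.$$

By the optimality conditions, the minimizer is $g\phi/\tau$. Here $\phi=(\chi-x)_+$, and the scalar $\chi$ solves $\langle g,\phi\rangle=\tau$.

At $(g_r,x_r)$, Lemma 2(a) shows that the normalized $g_r$-average of $x_r$ is at most $2$. Hence $\chi\le2+\tau/g_r(\mathcal M_j)\le3$, so $\phi\le3$. Substituting the normalized weights also gives $0\le\Psi(g_r,x_r)\le3$.

### D.1 Step 1: Bounding the premium

Let $\chi_r$ and $\phi_r$ correspond to the intermediate pair $(g_r,x_r+\eta w_r)$. Let $p$ be $g_r$ conditioned on $\{\phi_r>0\}$, and let $W$ be its largest ratio to $g_r$. Then

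$$\langle p,x_r\rangle\le\langle p,x_r+\eta w_r\rangle=\chi_r-\tau W.$$

By (2) and (7), $\zeta_r\le\chi_r+\epsilon_j$. Therefore

$$\big(d_r(i)-\epsilon_j-\eta W_r\big)_+\le\phi_r(i).\tag{8}$$

### D.2 Step 2: Growth of the potential

Substitute the minimizer of the intermediate problem into $\Psi(g_r,x_r)$. This gives

$$\Psi(g_r,x_r+\eta w_r)-\Psi(g_r,x_r)\ge\frac\eta\tau\langle p_r,\phi_r\rangle.$$

Next let $p'=g_{r+1}\phi'/\tau$ be the minimizer at $(g_{r+1},x_{r+1})$, and substitute it into the intermediate problem. Since $x_{r+1}=x_r+4\eta w_r$,

$$\Psi(g_{r+1},x_{r+1})-\Psi(g_r,x_r+\eta w_r)\ge\Big\langle p',\ 3\eta w_r-\frac{\phi'}2\Big(\frac{g_{r+1}}{g_r}-1\Big)\Big\rangle\ge0.$$

The last inequality uses $0\le\phi'\le3$ and Lemma 2(b).

Summing both displays over the phase gives $\sum_r\langle p_r,\phi_r\rangle\le3\tau/\eta=54\cdot2^j\epsilon_j/A^\ell$. Combine this with (8). □

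## E Proof of Lemma 4

An inactive phase has scaled cost at most $2^j\le2^j\epsilon_j$ and leaves the weights unchanged. So assume the phase is active.

### E.1 Step 1: From weights to premiums

We have $e^{-x}\le1-x+x^2$ for $|x|\le1$, and $\sum_ig_r(i)|L_r(i)|\le2$. Lemma 2(b) therefore gives

$$\frac{|g_r|-|g_{r+1}|}\eta\ge\langle g_r,L_r\rangle-2y_r.$$

When $y_r<1$, the vector $g_ru_r$ is the conditional law of $I_r$ given the history, $\omega_r$ and $s_{r+1}$. When $y_r=1$, the vector is zero, and the omitted conditional mean of $\bar c_r+v_{I_r}(s_{r+1})$ is at most $1=y_r$. Since $p_r$ is supported on $\mathcal M_j$,

$$\mathbb E_r\langle g_r,L_r\rangle\ge\mathbb E_r\big[\bar c_r+v_{I_r}(s_{r+1})-y_r\big]-\lambda^{(j)}-\langle p_r,v(s_r)\rangle.$$

By (2), $\langle p_r,v(s_r)\rangle=\zeta_r(s_r)-F(W_r)-\mathbb E_rb_r(I_r)$. Combining these relations with Lemma 2(c) gives

$$\begin{aligned}\mathbb E_r\big[\bar c_r-\lambda^{(j)}\big]\le\mathbb E_r\Big[&\frac{|g_r|-|g_{r+1}|}\eta+\zeta_r(s_r)-\zeta_{r+1}(s_{r+1})\\&+d_r(I_r,s_{r+1})+13y_r\Big]-F(W_r).\end{aligned}\tag{9}$$

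### E.2 Step 2: The remainder contracts

Given $I_r=i$, the next state has law $P^\ell_{\pi_i}(s_r,\cdot)=Q_i+R_i$. Here $R_i$ is the remainder of Lemma 1, $Q_i\le\mu$ and $|Q_i|\le1$. Put

$$\bar R(s)=\max_iR_i(s),\qquad\sigma(s)=\sum_ip_r(i)R_i(s).$$

When $\sigma(s)>0$, the distribution $i\mapsto p_r(i)R_i(s)/\sigma(s)$ is feasible in (2). Its ratio to $g_r$ is at most $W_r\bar R(s)/\sigma(s)$. Thus

$$\sum_ip_r(i)R_i(s)d_r(i,s)\le\sigma(s)^{1-\theta}\bar R(s)^\theta F(W_r).$$

Summing over $s$, Hölder's inequality, Lemma 1 and (4) give

$$\sum_{i,s}p_r(i)R_i(s)d_r(i,s)\le|\sigma|^{1-\theta}|\bar R|^\theta F(W_r)\le2C_{\rm mix}(\rho A^\theta)^\ell F(W_r)\le\tfrac12F(W_r).\tag{10}$$

### E.3 Step 3: The part below $\mu$

Since $|Q_i|\le1$ and $Q_i\le\mu$,

$$\sum_{i,s}p_r(i)Q_i(s)d_r(i,s)\le\epsilon_j+\eta W_r+\sum_s\mu(s)\sum_ip_r(i)\big(d_r(i,s)-\epsilon_j-\eta W_r\big)_+.$$

The measure $\mu$ is the same throughout the phase and has mass $A^\ell$. By Lemmas 2(b) and 3, the sum of the right side over the phase is at most $55\cdot2^j\epsilon_j+\sum_ry_r$.

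Insert this bound and (10) into the sum of (9), and take expectations. The terms $14\,\mathbb E_ry_r-F(W_r)/2$ are nonpositive by Lemma 2(d). The $\zeta$ terms telescope to at most $3$. □

## F Proof of Theorem 3

### F.1 Step 1: One frame

Assume (4), and consider a frame that lies inside one regime segment. Let $g$ be the weights after line 1 and $g'$ the weights after line 3.

The quantile function of $\lambda$ under $g$ is nonnegative, and is at least $\lambda^{(j)}$ on $[\alpha_j,2\alpha_j)$. Also $-\log Z=\eta H\langle g,\lambda\rangle+\mathrm{KL}(g\|q)$. Hence

$$\sum_j2^j\lambda^{(j)}\le H\langle g,\lambda\rangle\le-\frac{\log Z}\eta.$$

Moreover, $2^j\epsilon_j\le28A^{2\ell}H^{1-\theta}$ and $1-|g'|\le-\log|g'|$. Summing Lemma 4 over the phases gives

$$\mathbb E\sum_r\bar c_r\le-\frac1\eta\mathbb E\log(Z|g'|)+O\big(A^{2\ell}H^{1-\theta}\log H\big).\tag{11}$$

### F.2 Step 2: One segment

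Let the segment have regime $z$. If $J^*(z)+\mathrm{Approx}\ge1$, its regret is at most Approx times its length. Otherwise, rounding up to the grid gives a valid hypothesis $i=(m,J)$ with $J\le J^*(z)+\mathrm{Approx}+1/H$.

Removing the indicator from $u_r$ can only increase (3). Importance weighting and $\ell$ applications of (1) then give $\mathbb E_rL_r(i)\le0$.

If $q'$ is the distribution produced by line 4, then

$$-\log(Z|g'|)\le\log\frac{q'(i)}{q(i)}+\frac1T+\eta H\lambda_i+\eta\sum_rL_r(i).$$

Substitute this into (11) and sum over the complete frames of the segment. Since $1/(2T|\mathcal I|)\le q(i)\le1$, the first two terms on the right sum to at most $\log(2T|\mathcal I|)+1$.

Multiply by $G$ to restore the cost scale. The term $GH\lambda_i=\ell HJ$ exceeds $J$ times the frame length by at most $\ell$. Each segment has at most $2\ell H$ steps outside its complete frames, and there are at most $2T/H$ complete frames in total. Summing over segments gives

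$$\mathrm{Reg}(T)\le T\cdot\mathrm{Approx}+O(G)\Big[A^{2\ell}TH^{-\theta}\log H+(S+1)H\log(MTH)\Big],\tag{12}$$

with an absolute implied constant.

### F.3 Step 3: Choice of parameters

Put $x=(S+1)\log(MT)/T\ge1/T$. If $x>1$, the theorem follows from $\mathrm{Reg}(T)\le T$. Otherwise let $H$ be the power of two in $[2x^{-1/(1+\theta)},4x^{-1/(1+\theta)})$. Then (12) becomes

$$\mathrm{Reg}(T)\le T\cdot\mathrm{Approx}+O\big((\ell+B)A^{2\ell}\log T\big)\,Tx^{\theta/(1+\theta)}.$$

If $A\rho<1$, take $\theta=1$. A constant $\ell$ satisfies (4), and the claim follows with $\gamma=2$.

If $A\rho\ge1$, put $\delta=1/\sqrt{\log T}$ and $\theta=1/(\kappa+\delta)\le1$. Then $\rho A^\theta=\rho^{\delta\theta}$, so (4) holds with $\ell=O(\sqrt{\log T})$. Finally,

$$x^{\theta/(1+\theta)}=x^{1/(1+\kappa+\delta)}\le T^\delta x^{1/(1+\kappa)}=e^{\sqrt{\log T}}x^{1/\gamma}.\qquad\square$$
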